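\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\noindent{\bf Remark.}\hspace*{1em}}{\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\DeclareMathOperator{\ddim}{ddim}

\title{Intrinsic Dimension and the Exponent of\\ Dimensionality Reduction in $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many coordinates are needed to embed a subset of $\ell_1$ with aspect ratio $\Delta$ and doubling dimension $d$ into $\ell_1$ with distortion $D$. For doubling sets we determine the exponent of $\Delta$ exactly, for every $D>1$: dimension $\Delta^{1/D+o(1)}$ always suffices, and for every $\eta>0$ there are sets of bounded doubling dimension that require $\Delta^{1/D-\eta}$. The lower bound previously known had exponent $\Theta(1/D^2)$. We also show that this law eventually breaks down. It holds for $d$ up to nearly $\log\log\Delta$, whereas some sets with $d$ polylogarithmic in $\Delta$ require dimension $\Delta^{1-\eta}$ even at distortion $\ln\Delta$.
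\end{abstract}

\section{Introduction}

Data of low intrinsic dimension can often be processed as efficiently as data with few coordinates. Gottlieb, Kontorovich and Krauthgamer \cite{GKK13} established this for classification in general metric spaces, with intrinsic dimension measured by the doubling dimension, and with $\ell_1$ as a leading example. It is natural to ask whether such data can also be \emph{written} with few coordinates, in the same norm.

For a finite set $X\subset\ell_1$, let $k(X,D)$ be the least $k$ such that $X$ embeds into $\ell_1^k$ with distortion at most $D$. Suppose $X$ has $n$ points, doubling dimension $d$ and aspect ratio $\Delta$, so that $\log n=O(d\log 2\Delta)$. Random sampling gives $k(X,D)\le\Delta\cdot(\log n)^{O(1)}$ for every fixed $D>1$. Brinkman and Charikar \cite{BC05} showed that polynomial dimension is unavoidable, and Lee, Mendel and Naor \cite{LMN05} showed it for a doubling set, where the bound reads $\Delta^{\Omega(1/D^2)}$. Thus the answer is a power of $\Delta$, and the question is which power.

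\paragraph{Our contribution.}
We determine the exponent for doubling sets, and show that it changes when the intrinsic dimension grows.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every sufficiently large $d$ there are finite sets $X\subset\ell_1$ with $\ddim(X)\le d$ and arbitrarily large aspect ratio $\Delta$ such that, for all $D\ge1$,
$$k(X,D)\ \ge\ \tfrac13\,\Delta^{1/D-O(\log\log d/\log d)}.$$
\item[(b)] Fix $D>1$. If $X\subset\ell_1$ has aspect ratio $\Delta$ and $\ddim(X)=o(\log\log\Delta/\log\log\log\Delta)$, then
$$k(X,D)\ \le\ \Delta^{1/D+o(1)}.$$
\item[(c)] For every $0<\eta<1$ there are finite sets $X\subset\ell_1$ with arbitrarily large aspect ratio $\Delta$ and $\ddim(X)\le\log_2|X|\le(\log\Delta)^{O(1/\eta)}$ such that
$$k(X,\ln\Delta)\ \ge\ \Delta^{1-\eta}.$$
\end{enumerate}
\end{theorem}

Parts (a) and (b) together give, for every $D>1$,
$$
\sup_{d}\ \limsup_{\Delta\to\infty}\ \sup_X\ \frac{\log k(X,D)}{\log\Delta}\ =\ \frac1D,
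$$
where $X$ ranges over subsets of $\ell_1$ with doubling dimension at most $d$ and aspect ratio at most $\Delta$. Part (c) matches the sampling bound up to the arbitrarily small $\eta$. It shows that a restriction on the intrinsic dimension is necessary in (b): without one, relaxing the distortion from $1+\eps$ to $\ln\Delta$ may gain almost nothing.

Section \ref{sec:warmup} introduces the lower-bound method on a simple set, which already requires dimension $n^{1-O(\eps\log(1/\eps))}$ at distortion $1+\eps$. Section \ref{sec:doubling} proves (a). Its main step shows that on a high-dimensional cube, small fluctuations of an embedding cancel out, so that preserving a $1/D$ fraction of the distances forces a $1/D$ fraction of the mass into large jumps. Section \ref{sec:high} proves (c) by extracting a linear map from an arbitrary embedding, along a tree of small subspaces. Section \ref{sec:alg} proves (b) with an embedding that never expands distances by much, and is nearly isometric on a random $1/D$ fraction of the scales.

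The exact exponent here is that of the aspect ratio. We do not determine the exponent of the number of points for large $D$.

\paragraph{Related Work.}
The lower bound $n^{\Omega(1/D^2)}$ of \cite{BC05} was given short proofs by Lee and Naor \cite{LN04} and by Regev \cite{Regev13}. For distortion $1+\eps$, Andoni, Charikar, Neiman and Nguyen \cite{ACNN11} proved the bound $n^{1-O(1/\log(1/\eps))}$, and Newman and Rabinovich \cite{NR13} showed that $O(n/\eps^2)$ dimensions suffice. Sections \ref{sec:warmup} and \ref{sec:doubling} use Regev's view of an embedding as a channel from edges to coordinates. The recursive graphs of Section \ref{sec:doubling} are modeled on the Laakso graphs used in \cite{LMN05}, and we analyze them with the forward-backward martingale decomposition, brought to embedding theory in \cite{NPSS06}. Section \ref{sec:high} adapts the averaging arguments of Lindenstrauss \cite{Lin64} and Bourgain \cite{Bou87}, and ends with a bound for linear maps in the spirit of Charikar and Sahai \cite{CS02}.

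On the positive side, Gottlieb and Krauthgamer \cite{GK15} and Bartal and Gottlieb \cite{BG16} gave low-dimensional embeddings of subsets of $\ell_1$ that preserve a snowflaked metric or a bounded range of distances. Merging cuts that agree on a local net appears in \cite{GK15}. We also use parity hashing, as in \cite{KOR00}, and partitions of unity of the kind used for Lipschitz extension \cite{LN05}.

There has been recent progress in other norms. The preprint \cite{OAIa} gives dimension $n^{o(1)}$ for $\ell_p$ with $1<p<\infty$, while Naor and Ren \cite{NR26} rule out dimension $O(\log n)$ for $p>2$. The preprint \cite{OAIb} shows that even in Hilbert space, the target dimension cannot be bounded in terms of the doubling dimension alone.

\section{Definitions and notation}\label{sec:prelims}

Throughout, $\nrm{\cdot}$ is the $\ell_1$ norm, $[N]=\{1,\ldots,N\}$ and $t_+=\max(t,0)$.

\paragraph{Embeddings.}
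A map $f$ from a metric space $(X,\rho)$ to $\ell_1^k$ has \emph{distortion} at most $D$ if, after scaling,
\begin{equation}\label{eq:dist}
\rho(x,y)/D\ \le\ \nrm{f(x)-f(y)}\ \le\ \rho(x,y)\qquad\text{for all }x,y\in X.
\end{equation}
In the lower bounds we always use this scaling. The \emph{aspect ratio} of $X$ is its largest distance divided by its smallest nonzero distance.

\paragraph{Doubling dimension.}
We write $\ddim(X)$ for the least $d$ such that each ball in $X$ is contained in a union of at most $2^d$ balls of half its radius. Always $\ddim(X)\le\log_2|X|$, and a map of distortion $2$ changes $\ddim$ by at most a constant factor. Halving the radius $\lceil\log_2 2t\rceil$ times gives the standard packing bound.

\begin{lemma}\label{lem:pack}
Let $\ddim(X)\le d$ and $t\ge1$. A subset of a ball of radius $tr$ whose pairwise distances exceed $r$ has at most $(4t)^d$ points.
\end{lemma}

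\paragraph{Information.}
We write $I(\cdot\,;\cdot)$ for mutual information, in natural units, and $h_2$ for the binary entropy function, in bits. We use the chain rule, Fano's inequality, and the bound $I(A;C)\le\ln K$ for a variable $C$ that takes $K$ values.

\section{Lower bounds: Small distortion}\label{sec:warmup}

We begin with a set consisting of one path, together with one extra point for each dyadic subpath. Unlike the constructions in \cite{BC05,ACNN11}, it recurses on only one side of each cycle, and so its size is linear in its aspect ratio.

\begin{theorem}\label{thm:small}
For every $N=2^m$ there is a set $X\subset\{0,1\}^N$ of $2N$ points such that
$k(X,D)+1\ge N^{1-h_2(2-2/D)}$ for all $1\le D\le4/3$.
\end{theorem}

\begin{proof}
For $0\le t\le N$, let $x_t$ be the indicator vector of $[t]$. For each dyadic interval $(l,r]$ of length $2s\ge2$ and midpoint $c$, add the point $z=x_l+x_r-x_c$. Then $z$ is at distance $s$ from $x_l$ and from $x_r$, and at distance $2s$ from $x_c$.

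Let $f:X\to\ell_1^k$ satisfy \eqref{eq:dist}. The absolute values of the coordinates of $f(x_t)-f(x_{t-1})$ sum to at most $1$. Complete them to a probability distribution $p_t$ on $k+1$ symbols. Draw $t\in[N]$ uniformly, and draw $C$ from $p_t$.

All real numbers $\alpha,\beta,\gamma,\zeta$ satisfy
$$|\alpha-\beta|+|\gamma-\zeta|\ \le\ |\alpha-\zeta|+|\zeta-\beta|+\max(|\gamma-\alpha|,|\gamma-\beta|).$$
Indeed, this is clear when $\zeta$ lies between $\alpha$ and $\beta$, and moving $\zeta$ out of this interval increases the right side faster than the left. Apply it to each coordinate of $f(x_l),f(x_r),f(x_c),f(z)$ and sum. With the maximum taken coordinatewise, we obtain
$$\Big\Vert\max\Big(\sum_{l<t\le c}p_t,\ \sum_{c<t\le r}p_t\Big)\Big\Vert\ \ge\ \frac{4s}D-2s .$$
Hence, given that $t\in(l,r]$, the half containing $t$ can be guessed from $C$ with error probability at most $2-2/D\le1/2$. Fano's inequality and the chain rule over the $m$ dyadic levels give $\log_2(k+1)\ge m\,(1-h_2(2-2/D))$.
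\end{proof}

\section{Lower bounds: Doubling case}\label{sec:doubling}

In this section we prove the following theorem, which contains Theorem \ref{thm:main}(a).

\begin{theorem}\label{thm:lower}
For every sufficiently large integer $q$ and every $m\ge1$ there is a set $X\subset\ell_1$ with $\ddim(X)=O(q)$ and aspect ratio $\Delta=(q+2)^m$ such that, for all $D\ge1$,
$$
\frac{\ln(2k(X,D)+1)}{\ln\Delta}\ \ge\ \max\left\{\frac1D-O\Big(\frac{\ln\ln q}{\ln q}\Big),\ \ \Omega\Big(\frac{\min(1/D,\,q/D^2)}{\ln q}\Big)\right\}.
$$
\end{theorem}

\subsection{Recursive cubes}

Let $Q=q+2$. The \emph{pattern} is the following subgraph of the hypercube $\{0,1\}^Q$. It consists of the $q$-dimensional \emph{inner cube} $\{(1,y,0):y\in\{0,1\}^q\}$, an edge from $0^Q$ to $(1,0^q,0)$, and an edge from $(1,1^q,0)$ to $1^Q$. It has $F=q2^{q-1}+2$ edges.

Define subgraphs $G_i$ of $\{0,1\}^{Q^i}$ recursively. The graph $G_0$ is a single edge. To form $G_{i+1}$, repeat every coordinate $Q$ times, and replace each edge of $G_i$ by a copy of the pattern on the $Q$ coordinates where its endpoints now differ. Let $X$ be the vertex set of $G_m$; its aspect ratio is $Q^m$. We regard the vertices of each $G_i$ as points of $X$, so that an edge of $G_i$ has length $\lambda_i=Q^{m-i}$.

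\begin{lemma}
$\ddim(X)=O(q)$.
\end{lemma}

\begin{proof}
For an edge $e$ of $G_i$, let $X_e$ consist of its endpoints and all points created from it. These sets cover $X$ and have diameter $\lambda_i$. If two edges $e,e'$ of $G_i$ have no common endpoint, then some coordinate of $\{0,1\}^{Q^i}$ is identically $0$ on one and identically $1$ on the other. So $X_e$ and $X_{e'}$ are at distance at least $\lambda_i$. Also, all degrees in $G_i$ are at most $q+1$, because the replacement preserves the degrees of existing vertices.

It follows that a ball of radius $r\in[\lambda_{i+1},\lambda_i)$ meets at most $2(q+1)$ of the sets $X_e$. Each of them is a union of at most $F^2$ sets of diameter at most $r/Q$, namely those of level $i+2$, or single points if $i=m-1$. A ball of radius at least $\lambda_0$ is covered by the $F$ sets of level $1$, and a ball of radius below $1$ is a point.
\end{proof}

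\subsection{A cube that reveals little information}

Let $f:X\to\ell_1^k$ satisfy \eqref{eq:dist}. For an edge $e$ of $G_i$ with lower endpoint $a$ and upper endpoint $b$, put $\delta(e)=(f(b)-f(a))/\lambda_i$. Define random edges $E_0,\ldots,E_m$, with $E_i$ in $G_i$, as follows. Given $E_i$, choose a uniformly random monotone path through the pattern that replaces it, and let $E_{i+1}$ be a uniformly random edge of this path. Summing along the path gives $\E[\delta(E_{i+1})\mid E_i]=\delta(E_i)$.

Since $\nrm{\delta(E_m)}\le1$, we may draw a symbol $C\in\{0,\pm1,\ldots,\pm k\}$ that equals $\pm c$ with probability $(\pm\delta(E_m)_c)_+$, for each $c\in[k]$. For an edge $e$ of $G_i$, let $p_e$ be the law of $C$ given $E_i=e$. Then
\begin{equation}\label{eq:signed}
\delta(e)_c=p_e(c)-p_e(-c).
\end{equation}
By the chain rule, $\sum_{i<m}I(E_{i+1};C\mid E_i)\le\ln(2k+1)$. Fix a level $i$ and an edge $e^*$ with $I(E_{i+1};C\mid E_i=e^*)\le\ln(2k+1)/m$. Condition on $E_i=e^*$, and also on the event that $E_{i+1}$ lies in the inner cube, which has probability $q/Q$. Let $\kappa$ be the mutual information of $E_{i+1}$ and $C$ under this conditioning. The event is determined by $E_{i+1}$, so the chain rule gives
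\begin{equation}\label{eq:kappa}
\frac{\ln(2k+1)}{\ln\Delta}\ \ge\ \frac qQ\cdot\frac{\kappa}{\ln Q}.
\end{equation}

Identify this inner cube with $\{0,1\}^q$. The conditional law $\nu$ of $E_{i+1}$ is obtained by choosing $j\in[q]$ uniformly, and then a uniform edge between the layers of weight $j-1$ and $j$. Put
$$\bar p=\E_{e\sim\nu}\,p_e,\qquad u_c(e)=p_e(c)/\bar p(c),\qquad \Phi(u)=u\ln u-u+1\ge0,$$
ignoring symbols with $\bar p(c)=0$. Then $\kappa=\sum_c\kappa_c$, where $\kappa_c=\bar p(c)\,\E_\nu\Phi(u_c)$.

\subsection{Small fluctuations cancel}

\begin{lemma}\label{lem:cube}
Let $0<\eta\le1/10$, suppose $T=2\lfloor\eta^2q/2\rfloor$ is positive, and let $\Lambda>e$. Then
$$\frac{1-5\eta}D\ \le\ \frac{\kappa}{\ln\Lambda-1}+\sqrt{\frac{8\Lambda\kappa}T}.$$
\end{lemma}

\begin{proof}
Choose $j\in[q]$ uniformly, and let $Y_0,\ldots,Y_T$ be a stationary simple random walk on the bipartite graph between layers $j-1$ and $j$. With $j$ included in the state, this is a reversible Markov chain. Each traversed edge $e_t$ has law $\nu$. Let $s_t=1$ if step $t$ goes up, and $s_t=-1$ otherwise.

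\smallskip\noindent\emph{The walk is nearly geodesic.}
We have $\eta q\le j\le(1-\eta)q$ with probability at least $1-3\eta$. In this case each step flips a uniform coordinate out of at least $\eta q$ candidates, so it repeats an earlier coordinate with probability at most $T/(\eta q)\le\eta$. The Hamming distance from $Y_0$ to $Y_T$ is at least $T$ minus twice the number of repeats, and thus its expectation is at least $(1-5\eta)T$. The signs $s_t$ alternate and $T$ is even, so $\sum_ts_t=0$. From \eqref{eq:dist} and \eqref{eq:signed} we get
\begin{equation}\label{eq:walk}
\frac{(1-5\eta)T}D\ \le\ \E\Big\Vert\sum_ts_t\delta(e_t)\Big\Vert\ \le\ \sum_c\bar p(c)\,\E\Big|\sum_ts_t\,(u_c(e_t)-1)\Big|.
\end{equation}
We split the terms of the inner sum according to whether $u_c(e_t)>\Lambda$.

\smallskip\noindent\emph{Large terms.}
If $u>\Lambda$ then $|u-1|\le\Phi(u)/(\ln\Lambda-1)$. These terms therefore contribute at most $T\kappa/(\ln\Lambda-1)$ to \eqref{eq:walk}.

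\smallskip\noindent\emph{Small terms.}
Let $\theta$ be any antisymmetric function on directed edges. Put $\sigma^2=\E\,\theta(Y_0,Y_1)^2$ and $g(y)=\E[\theta(Y_0,Y_1)\mid Y_0=y]$. Then
$$
2\sum_t\theta(Y_{t-1},Y_t)=\sum_t\big[\theta(Y_{t-1},Y_t)-g(Y_{t-1})\big]-\sum_t\big[\theta(Y_t,Y_{t-1})-g(Y_t)\big]+g(Y_0)-g(Y_T).
$$
The first sum on the right is a sum of martingale differences, and by reversibility so is the second, read backwards. Each has $L_2$ norm at most $\sigma\sqrt T$. Hence $\E|\sum_t\theta(Y_{t-1},Y_t)|\le\sigma(\sqrt T+1)\le2\sigma\sqrt T$.

Apply this with $\theta=\pm(u_c-1)\mathbf 1_{\{u_c\le\Lambda\}}$, the sign being the direction of the step. Since $\Phi''\ge1/\Lambda$ on $(0,\Lambda]$, we have $(u-1)^2\le2\Lambda\Phi(u)$ on $[0,\Lambda]$, and so $\sigma^2\le2\Lambda\kappa_c/\bar p(c)$. By Cauchy--Schwarz, the small terms contribute at most
$$2\sqrt T\sum_c\sqrt{2\Lambda\,\bar p(c)\,\kappa_c}\ \le\ \sqrt{8T\Lambda\kappa}.$$
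Dividing \eqref{eq:walk} by $T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
First take $\eta=1/\ln q$ and $\Lambda=\eta^3T/8$, so that $\ln\Lambda=\ln q-O(\ln\ln q)$. Either $\kappa\ge\ln q$, or the last term in Lemma \ref{lem:cube} is at most $\eta$. In both cases $\kappa\ge(\ln q)/D-O(\ln\ln q)$. Next take $\eta=1/10$ and $\Lambda=e^2$. This gives $1/(2D)\le\kappa+O(\sqrt{\kappa/q})$, and hence $\kappa=\Omega(\min(1/D,q/D^2))$. Substitute the two bounds into \eqref{eq:kappa}.
\end{proof}

\section{Lower bounds: Polylogarithmic dimension}\label{sec:high}

We now prove Theorem \ref{thm:main}(c). A linear contraction on $\ell_1^N$ that roughly preserves the norms of a few random sign vectors must have nearly $N$ output coordinates. A net of $\ell_1^N$ would force an embedding to contain such a map, but it has exponentially many points. We force the same conclusion with a tree of subspaces, each of polylogarithmic dimension.

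\subsection{A tree of lattices}

Let $N=b^h$ with integers $b\ge2$ and $h\ge1$. By Hoeffding's inequality, for any $m\ge C_0D^4\ln N$, where $C_0$ is an absolute constant, there are vectors $w_1,\ldots,w_m\in\{\pm1\}^N$ with
\begin{equation}\label{eq:gram}
\Big|\frac1m\sum_{a=1}^mw_a(i)w_a(j)\Big|\le\frac1{16D^2}\qquad\text{for all }i\ne j.
\end{equation}
Fix an integer $Q\ge32Dm(h+1)$, and put $R_l=bQ^{h+1-l}$ for $l=-1,0,\ldots,h$.

Arrange the $b$-adic intervals of $[N]$ in a tree, with the root $[N]$ at depth $0$ and the singletons at depth $h$. For a node $I$, let $w_{a,I}$ equal $w_a$ on $I$ and zero elsewhere. For $j\in[N]$, let $\mathcal P(j)$ consist of the nodes containing $j$ and their siblings. Define
$$
X=\bigcup_{j\in[N]}\Big\{\sum_{a\in[m]}\sum_{I\in\mathcal P(j)}c_{a,I}\,w_{a,I}\ :\ c_{a,I}\in\mathbb Z,\ |c_{a,I}|\le3R_{-1}\Big\}.
$$
The smallest distance in $X$ is $1$, and each coordinate is at most $3m(h+1)R_{-1}$ in absolute value. Hence
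\begin{equation}\label{eq:size}
N\le\Delta\le bQ^{h+3}N,\qquad \ln|X|\le\ln N+m(bh+1)\ln(6R_{-1}+1).
\end{equation}

\subsection{Extracting a linear map}

\begin{lemma}\label{lem:linear}
If $f:X\to\ell_1^k$ satisfies \eqref{eq:dist}, then there are $t_1,\ldots,t_N\in\ell_1^k$ with $\nrm{t_j}\le1$ and
$$\frac1m\sum_{a=1}^m\Big\Vert\sum_jw_a(j)\,t_j\Big\Vert\ \ge\ \frac{3N}{4D}.$$
\end{lemma}

\begin{proof}
Draw independent integers $u_a$ uniformly from $[R_{-1}]$, and $u_{a,I}$ uniformly from $[R_l]$ for each node $I$ of depth $l$. Put $\xi=\sum_au_aw_a$ and $\xi_I=\sum_au_{a,I}w_{a,I}$. Let $x_{[N]}=\xi+\xi_{[N]}$. All children $J$ of a node $I$ receive the same point
$$x_J=x_I+\sum_{J'\text{ a child of }I}\xi_{J'}.$$
Writing $\E'$ for expectation with the $u_a$ held fixed, and $\mathbf e_j$ for the unit vectors, define
$$\tau_{a,I}=\E'\big[f(x_I+w_{a,I})-f(x_I)\big],\qquad t_j=\E'\big[f(x_{\{j\}}+\mathbf e_j)-f(x_{\{j\}})\big].$$
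Clearly $\nrm{t_j}\le1$. All the points at which $f$ is evaluated, here and below, belong to $X$.

\smallskip\noindent\emph{Shifts.}
Let $I$ have depth $l$. When we average over $u_{a,I}$, the expression for $\tau_{a,I}$ telescopes to $1/R_l$ times a difference of two values of $f$. Therefore, for a shift $\zeta$ that does not depend on $u_{a,I}$,
\begin{equation}\label{eq:shift}
\big\Vert\E'\big[f(x_I+\zeta+w_{a,I})-f(x_I+\zeta)\big]-\tau_{a,I}\big\Vert\ \le\ 2\max\nrm{\zeta}/R_l .
\end{equation}

\smallskip\noindent\emph{From a node to its children.}
Take $\zeta=x_J-x_I$, where $J$ is a child of $I$. Its norm is at most $mR_{l+1}|I|$, so $\tau_{a,I}$ is within $2m|I|/Q$ of $\E'[f(x_J+w_{a,I})-f(x_J)]$. Now add $w_{a,I}=\sum_Jw_{a,J}$ one child at a time, and apply \eqref{eq:shift} to each child, with a shift of norm at most $|I|$. The additional error is at most $2b|I|/R_{l+1}\le2|I|/Q$. Thus $\Vert\tau_{a,I}-\sum_J\tau_{a,J}\Vert\le4m|I|/Q$.

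At a leaf, $\tau_{a,\{j\}}=t_j$ if $w_a(j)=1$. If $w_a(j)=-1$, then \eqref{eq:shift} with $\zeta=\mathbf e_j$ shows that $\tau_{a,\{j\}}$ is within $2/R_h$ of $-t_j$. Summing the errors over the tree,
\begin{equation}\label{eq:inherit}
\Big\Vert\tau_{a,[N]}-\sum_jw_a(j)\,t_j\Big\Vert\ \le\ \frac{4m(h+1)N}Q\ \le\ \frac N{8D}.
\end{equation}

\smallskip\noindent\emph{The root.}
Let $\bar f(y)=\E f(y+\xi_{[N]})$. Then $\Vert\bar f(y)-f(y)\Vert\le mR_0N$ and $\tau_{a,[N]}=\bar f(\xi+w_a)-\bar f(\xi)$. The average of this vector over $u_a$ telescopes to $1/R_{-1}$ times the difference of $\bar f$ at two points at distance $R_{-1}N$. By \eqref{eq:dist},
$$\E\nrm{\tau_{a,[N]}}\ \ge\ \frac ND-\frac{2mN}Q\ \ge\ \frac{7N}{8D}.$$
So for some choice of $u_1,\ldots,u_m$, the average of $\Vert\tau_{a,[N]}\Vert$ over $a$ is at least $7N/(8D)$. For this choice the lemma follows from \eqref{eq:inherit}.
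\end{proof}

\begin{theorem}\label{thm:high}
The set $X$ satisfies $k(X,D)\ge N/(4D^2)$.
\end{theorem}

\begin{proof}
Take $t_1,\ldots,t_N$ from Lemma \ref{lem:linear}, and for $c\in[k]$ let $v_c\in\R^N$ list their $c$-th coordinates. Then $\sum_c\nrm{v_c}\le N$. The entries of $v_c$ lie in $[-1,1]$, so $\nrm{v_c}_2^2\le\nrm{v_c}$. By \eqref{eq:gram},
$$\frac1m\sum_a|\langle w_a,v_c\rangle|\ \le\ \Big(\nrm{v_c}_2^2+\frac{\nrm{v_c}^2}{16D^2}\Big)^{1/2}\le\ \sqrt{\nrm{v_c}}+\frac{\nrm{v_c}}{4D}.$$
Summing over $c$ gives $3N/(4D)\le\sqrt{kN}+N/(4D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
For a large integer $L$, take $D=2L$, $m=\lceil C_0D^4L\rceil$, $Q=32Dm(L+1)$, $b=Q^{\lceil2/\eta\rceil}$ and $h=\lfloor L/\ln b\rfloor$. Then $(1-o(1))L\le\ln N\le L$. By \eqref{eq:size}, $N\le\Delta\le N^{1+\eta/2+o(1)}$ and $\ln|X|\le L^{O(1/\eta)}$. For large $L$ we have $\ln\Delta\le D$, and Theorem \ref{thm:high} gives $k(X,\ln\Delta)\ge N^{1-o(1)}\ge\Delta^{1-\eta}$.
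\end{proof}

\begin{remark}
The left inequality of \eqref{eq:dist} was used only for pairs at the single distance $R_{-1}N$. Taking $b=2$ and constant $D$, we obtain $n$-point sets on which a non-expansive map into $\ell_1^k$ needs $k\ge\exp((\log n)^{1/3-o(1)})$ merely to preserve that one distance within a factor $D$.
\end{remark}

\section{Attaining the Dimension-Distortion Tradeoff}\label{sec:alg}

We turn to the upper bound, in the following quantitative form.

\begin{theorem}\label{thm:upper}
Let $X\subset\ell_1$ have aspect ratio $\Delta$ and $\ddim(X)\le d$, where $d\ge1$. For all $D\ge1$ and $0<\eta\le1/2$,
$$k\big(X,(1+\eta)D\big)\ \le\ \exp\big((d/\eta)^{O(d)}\big)\cdot D\,\Delta^{1/D}\log^2(2\Delta).$$
\end{theorem}

Theorem \ref{thm:main}(b) follows by taking $\eta=1/\log\log\Delta$ and replacing $D$ with $D/(1+\eta)$. In the proof we may assume that $1/\eta$ is a sufficiently large integer, at least $10$, and it suffices to obtain distortion $(1+O(\eta))D$.

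The proof has three steps. Section \ref{sec:hamming} moves $X$ into a Hamming cube. Section \ref{sec:skip} shows that giving up a range of scales saves a factor proportional to the length of the range. Section \ref{sec:window} chooses the range at random.

\subsection{Passing to the Hamming cube}\label{sec:hamming}

Let $n=|X|$, so that $n\le(8\Delta)^d$ by Lemma \ref{lem:pack}. We may assume that $X$ has finitely many coordinates. Scale it to have smallest distance $s=C_1\eta^{-2}\ln n$, for a large constant $C_1$. On each coordinate axis $i$, draw thresholds $t$ from a unit-rate Poisson process on a bounded interval containing the data, and record the bits $\mathbf 1_{\{x_i\ge t\}}$. The Hamming distance between the images of $x$ and $y$ is Poisson with mean $\nrm{x-y}$. With positive probability, all distances are preserved within a factor $1\pm\eta$.

From now on, then, $X$ lies in a Hamming cube, with metric $\rho$ and nonzero distances in $[1,\Delta']$, where $\Delta'=2s\Delta$. We increase $d$ by a constant factor so that it still bounds $\ddim(X)$.

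For an integer $N$, send each coordinate to a uniformly random one of $N$ buckets, and record the parity of each bucket. This defines a random $1$-Lipschitz map $x\mapsto\hat x$ into $\{0,1\}^N$. Counting the differing coordinates that are alone in their bucket gives
\begin{equation}\label{eq:hash}
\E\nrm{\hat x-\hat y}\ge(1-\eta)\rho(x,y)\qquad\text{whenever }\rho(x,y)\le\eta N.
\end{equation}

\subsection{Skipping a range of scales}\label{sec:skip}

For uniform $j\in[N]$, the function $x\mapsto N\hat x_j$ reproduces $\nrm{\hat x-\hat y}$ in expectation. But its Lipschitz constant can be $N$, and this constant governs the number of samples needed. To reduce it, we replace coordinate $j$ by an average of coordinates that look the same locally. We average over a sparse random set of them, so that for close pairs the terms do not cancel. Put
$$\gamma=\eta/d,\qquad M=(4/(\eta\gamma))^d,\qquad B=2^M/(\eta^2\gamma^3).$$

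\begin{lemma}\label{lem:skip}
Fix a $1$-Lipschitz map $x\mapsto\hat x$ from $X$ to $\{0,1\}^N$, and reals $a\ge1$ and $0<R\le N$. There is a random function $H:X\to\R$ such that for all $x,y\in X$, writing $\rho=\rho(x,y)$,
\begin{enumerate}
\item[(i)] $|H(x)-H(y)|\le(BNa/R)\,\rho$ always;
\item[(ii)] $\E|H(x)-H(y)|\le(1+O(\eta))\rho$;
\item[(iii)] $\E|H(x)-H(y)|\ge\nrm{\hat x-\hat y}-O(\eta)\rho$, provided $\rho\le\eta a$ or $\rho\ge R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $j\in[N]$ uniformly. If $R<Ba$ then $H(x)=N\hat x_j$ has all three properties, so assume $R\ge Ba$. Independently of $j$, let $\Pi\subset[N]$ contain each coordinate independently with probability $1/a$.

\smallskip\noindent\emph{A partition of unity.}
Let $\mathcal N\subset X$ be a maximal set with pairwise distances above $R$. For $z\in\mathcal N$, let $\varphi_z(x)$ be proportional to $\exp(-10d\,\rho(x,z)/R)$, with $\sum_z\varphi_z(x)=1$. The function $\ln\varphi_z$ is $(20d/R)$-Lipschitz, and therefore
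\begin{equation}\label{eq:loglip}
(\varphi_z(x)-\varphi_z(y))_+\ \le\ \frac{20d\,\rho(x,y)}R\,\varphi_z(x).
\end{equation}
Some point of $\mathcal N$ lies within distance $R$ of $x$. Hence, by Lemma \ref{lem:pack},
\begin{equation}\label{eq:tail}
\sum_{z:\ \rho(x,z)>R/\eta}\varphi_z(x)\rho(x,z)\ \le\ R\sum_{t\ge1/\eta}(t+1)(4t+4)^de^{-10d(t-1)}\ \le\ R\sum_{t\ge1/\eta}e^{-8dt}\ \le\ \gamma R .
\end{equation}

\smallskip\noindent\emph{Local linear maps.}
For $z\in\mathcal N$, let $Z_z$ be a maximal subset of the ball of radius $R/\eta$ around $z$ that contains $z$ and has pairwise distances above $\gamma R$. Then $|Z_z|\le M$. Group the coordinates $i\in[N]$ into at most $2^M$ classes according to the pattern $(\hat y_i)_{y\in Z_z}$. Call a class \emph{small} if its size is less than $c=\gamma R/2^M$. The small classes contain at most $\gamma R$ coordinates in total. The largest class is not small, since $N\ge R$. Merge all small classes into it, and let $C_z(j)$ be the resulting class of $j$. Define
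$$
L_zv=\frac{Na}{|C_z(j)|}\sum_{i\in\Pi\cap C_z(j)}v_i,\qquad F_z(x)=N\hat z_j+L_z(\hat x-\hat z),\qquad H(x)=\sum_z\varphi_z(x)F_z(x).
$$
Every $v\in\R^N$ satisfies $\E|L_zv|\le\nrm v$ and $|L_zv|\le(Na/c)\nrm v$. Moreover, $|F_z|\le2Na$.

\smallskip\noindent\emph{The local error.}
Let $A_zv=L_zv-Nv_j$, so that $\E|A_zv|\le2\nrm v$, and put
$$\mathrm{err}_z(x)=F_z(x)-N\hat x_j=A_z(\hat x-\hat z).$$
If $v$ takes a constant value $v_C$ on each merged class $C$, there is a better bound:
$$\E|A_zv|=\sum_C|v_C|\,\E\big|a|\Pi\cap C|-|C|\big|\ \le\ \sum_C|v_C|\sqrt{a|C|}\ \le\ \sqrt{a/c}\,\nrm v\ \le\ \eta\gamma\nrm v,$$
where the last step uses $R\ge Ba$.

Suppose $\rho(x,z)\le R/\eta$, and pick $y\in Z_z$ within distance $\gamma R$ of $x$. By changing $\hat y-\hat z$ on the small classes only, write it as $v'+v''$, where $v'$ is constant on merged classes, $\nrm{v''}\le2\gamma R$ and $\nrm{v'}\le2R/\eta$. Since $\hat x-\hat z=(\hat x-\hat y)+v''+v'$, we get $\E|\mathrm{err}_z(x)|\le(2+4+2)\gamma R$. For the remaining $z$ we use $\E|\mathrm{err}_z(x)|\le2\rho(x,z)$ and \eqref{eq:tail}. Altogether,
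\begin{equation}\label{eq:err}
\sum_z\varphi_z(x)\,\E|\mathrm{err}_z(x)|\ \le\ 10\gamma R\qquad\text{for all }x\in X.
\end{equation}

\smallskip\noindent\emph{The three properties.}
Fix $x,y\in X$. Let $v=\hat x-\hat y$, $\psi_z=\min(\varphi_z(x),\varphi_z(y))$ and $\sigma=1-\sum_z\psi_z$. By \eqref{eq:loglip}, $\sigma\le20d\rho/R$. Property (i) follows from
$$|H(x)-H(y)|\ \le\ \sum_z\varphi_z(y)|L_zv|+\sum_z|\varphi_z(x)-\varphi_z(y)|\,|F_z(x)|\ \le\ \frac{Na}R\Big(\frac{2^M}\gamma+80d\Big)\rho .$$
Next, $H(x)=N\hat x_j+\sum_z\varphi_z(x)\,\mathrm{err}_z(x)$, and so
\begin{equation}\label{eq:split}
H(x)-H(y)=\sigma Nv_j+\sum_z\psi_zL_zv+W,
\end{equation}
where $W=\sum_z(\varphi_z(x)-\psi_z)\,\mathrm{err}_z(x)-\sum_z(\varphi_z(y)-\psi_z)\,\mathrm{err}_z(y)$. By \eqref{eq:loglip} and \eqref{eq:err}, $\E|W|\le400\eta\rho$. The rest of the right side of \eqref{eq:split} has expected absolute value at most $\nrm v\le\rho$. This proves (ii).

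If $\rho\ge R$, then \eqref{eq:err} directly gives $\E|H(x)-H(y)|\ge\nrm v-20\gamma R\ge\nrm v-20\eta\rho$.

Finally, suppose $\rho\le\eta a$, which implies $\sigma\le\eta$. For each $i$ in the support of $v$, the set $\Pi$ meets this support in exactly $\{i\}$ with probability at least $(1-\eta)/a$. These events are disjoint. On the $i$-th of them, every nonzero $L_zv$ has the sign of $v_i$, and the average of $|L_zv|$ over $j$ equals $a$. Hence
$$\E\Big|\sum_z\psi_zL_zv\Big|\ \ge\ (1-\eta)(1-\sigma)\nrm v,$$
and \eqref{eq:split} yields (iii).
\end{proof}

\subsection{A random window of scales}\label{sec:window}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Draw $\tau$ uniformly from $[0,1]$. Put $R=(\Delta')^\tau$ and
$$
(N,a)=\begin{cases}
\big(\lceil(\Delta')^{\tau+1/D}/\eta\rceil,\ 1\big)&\text{if }\tau+1/D\le1,\\[2pt]
\big(\lceil\Delta'/\eta\rceil,\ (\Delta')^{\tau+1/D-1}/\eta\big)&\text{otherwise.}
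\end{cases}
$$
Hash $X$ into $N$ buckets as in Section \ref{sec:hamming}, and draw $H$ from Lemma \ref{lem:skip}. In both cases $H$ is $K$-Lipschitz, where $K=2B(\Delta')^{1/D}/\eta^2$.

Consider a pair at distance $\rho=(\Delta')^u$, where $u\in[0,1]$. With probability $1/D$, the fractional part of $u-\tau$ lies in $(0,1/D)$. When it does, we have $\rho\le\eta N$, and either $\rho\ge R$ or $\rho\le\eta a$. So by \eqref{eq:hash} and Lemma \ref{lem:skip}, with the expectation now over all the random choices,
$$\frac{1-O(\eta)}D\ \le\ \E\,\frac{|H(x)-H(y)|}{\rho}\ \le\ 1+O(\eta).$$
Let $f=\frac1k(H_1,\ldots,H_k)$, where the $H_i$ are independent copies of $H$. The ratio above lies in $[0,K]$. By the Chernoff bound, $k=O(KD\eta^{-2}\log n)$ copies suffice for every pair's empirical mean to be within a factor $1\pm\eta$ of its expectation, with positive probability. Then $f$ has distortion $(1+O(\eta))D$. The stated bound on $k$ follows from $\Delta'=O(\eta^{-2}\Delta\log n)$ and $\log n=O(d\log2\Delta)$.
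\end{proof}

\begin{remark}
Taking instead $N=\lceil\Delta'/\eta\rceil$ and $H(x)=N\hat x_j$ gives $k(X,1+O(\eta))=O(\eta^{-5}\Delta\log^2n)$, with no assumption on $\ddim(X)$. This is the sampling bound that Theorem \ref{thm:main}(c) nearly matches.
\end{remark}

\section{Conclusion}

For doubling subsets of $\ell_1$, distortion $D$ buys exactly a $D$-th root of the aspect ratio. Preserving a random $1/D$ fraction of the scales achieves this exponent, and in the worst case nothing does better. When the intrinsic dimension is polylogarithmic in the aspect ratio, the saving can disappear.

Two questions remain. The first is to locate the transition between these regimes, which lies between roughly $\log\log\Delta$ and $(\log\Delta)^{O(1)}$. The second is the exponent in terms of $n$ for large $D$. The sets of Section \ref{sec:doubling} have too many points to improve on the bound $n^{\Omega(1/D^2)}$, and we do not know whether the exponent $\Omega(1/D)$ can be forced by sets of size $\Delta^{C}$ with $C$ independent of $D$.

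\begin{thebibliography}{99}

\bibitem{ACNN11} A. Andoni, M. Charikar, O. Neiman, and H. L. Nguyen. Near linear lower bound for dimension reduction in $\ell_1$. In \emph{FOCS}, 2011.

\bibitem{BG16} Y. Bartal and L.-A. Gottlieb. Dimension reduction techniques for $\ell_p$ ($1\le p\le2$), with applications. In \emph{SoCG}, 2016.

\bibitem{Bou87} J. Bourgain. Remarks on the extension of Lipschitz maps defined on discrete sets and uniform homeomorphisms. In \emph{Geometrical Aspects of Functional Analysis}, Lecture Notes in Math.\ 1267, 1987.

\bibitem{BC05} B. Brinkman and M. Charikar. On the impossibility of dimension reduction in $\ell_1$. \emph{J. ACM}, 52(5):766--788, 2005.

\bibitem{CS02} M. Charikar and A. Sahai. Dimension reduction in the $\ell_1$ norm. In \emph{FOCS}, 2002.

\bibitem{GKK13} L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer. Adaptive metric dimensionality reduction. In \emph{ALT}, 2013.

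\bibitem{GK15} L.-A. Gottlieb and R. Krauthgamer. A nonlinear approach to dimension reduction. \emph{Discrete Comput. Geom.}, 54, 2015.

\bibitem{KOR00} E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.}, 30(2), 2000.

\bibitem{LMN05} J. R. Lee, M. Mendel, and A. Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. \emph{European J. Combin.}, 26(8), 2005.

\bibitem{LN04} J. R. Lee and A. Naor. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. \emph{Geom. Funct. Anal.}, 14(4):745--747, 2004.

\bibitem{LN05} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160, 2005.

\bibitem{Lin64} J. Lindenstrauss. On nonlinear projections in Banach spaces. \emph{Michigan Math. J.}, 11, 1964.

\bibitem{NPSS06} A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.}, 134(1), 2006.

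\bibitem{NR26} A. Naor and K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.

\bibitem{NR13} I. Newman and Y. Rabinovich. On multiplicative $\lambda$-approximations and some geometric applications. \emph{SIAM J. Comput.}, 42(3), 2013.

\bibitem{OAIa} OpenAI. Subpolynomial dimension reduction in $L_p$. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{OAIb} OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Regev13} O. Regev. Entropy-based bounds on dimension reduction in $L_1$. \emph{Israel J. Math.}, 195, 2013. arXiv:1108.1283.

\end{thebibliography}
\end{document}
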